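# Limits of Definer Elimination for General Modules of $\mathcal{ALC}$ Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Koopmann, Ma and Bidoit compute general modules of single exponential length for $\mathcal{ALC}$ ontologies. Their method takes two liberties: a clause may combine any number of auxiliary names (definers), and names outside the target signature may reappear in the result. We determine how far each liberty can be withdrawn. In their normal form, two negative definers per clause always suffice for single exponential length, if exponentially many definers are allowed. With one negative definer per clause, doubly exponentially many clauses can be necessary. We then give ontologies of length $O(n)$ with $n$ names outside the signature for which every general module omitting even one of these names has doubly exponential length. This holds even if the module may use least and greatest fixpoints and the universal role. As a consequence, uniform interpolants in that language have worst-case length $2^{2^{\Theta(n)}}$, already for forgetting a single concept or role name. All bounds are unconditional.

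## 1 Introduction

An application that needs only some terms of a large ontology can work with a substitute that has the same consequences over those terms, the *signature* $\Sigma$. The substitute should be short, and it should mention few *foreign* names, that is, names outside $\Sigma$. These two wishes conflict.

*Uniform interpolants* contain no foreign names. In $\mathcal{ALC}$ they may fail to exist, and they can be triple exponential when they do [Lutz and Wolter, 2011]. With greatest fixpoints they always exist [Koopmann and Schmidt, 2013]. The calculus behind the tool Lethe obtains them from clauses that contain at most one negative definer, and it may derive doubly exponentially many clauses. Other methods add the universal role $\nabla$ in order to forget role names [Zhao and Schmidt, 2017]. Jung et al. [2025] survey the area.

*General modules* may keep foreign names. Yang et al. [2023] compute them with length single exponential in the normalized input. They first remove all foreign names, using clauses that may contain many negative definers. They then replace each definer by the concept it stands for, which brings foreign names back. They point out that eliminating definers as Lethe does can cost another exponential, and their optimization removes only some definers. This leaves open whether a better method could keep the single exponential bound with narrower clauses or with fewer foreign names, perhaps by using fixpoints.

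We answer both questions (Table 1). Clauses can be narrowed to two negative definers, and no further (Section 3). In the worst case not one foreign name can be dropped, even with fixpoints and $\nabla$ (Sections 4 and 5).

| Shape of the result | Definers | Length | Source |
|---|---|---|---|
| clauses, unbounded width | $O(n)$ | $2^{O(n)}$ | Yang et al. (normalized input) |
| clauses, fixed width $w\ge2$ | $2^{\Theta(n/w)}$ | $2^{O(n)}$ | Theorems 1, 2 |
| clauses, width 1 | any number | $2^{2^{\Omega(n)}}$ | Theorem 2 |
| fixpoints, $\nabla$, simple definers | $2^{O(n)}$ | $2^{O(n)}$ | Proposition 1 |
| fixpoints, $\nabla$, simple definers | $2^{o(n)}$ or none | $2^{2^{\Theta(n)}}$ | Theorem 3, Proposition 1 |

*Table 1: Worst-case cost of removing all foreign names from an ontology of length $n$. The width is the number of negative definers allowed in a clause.*

The lower bound of Lutz and Wolter, and the exponential bounds for modal interpolants of ten Cate et al. [2026], concern languages without fixpoints. Bruse et al. [2015] and Kupke et al. [2020] analyse exponential translations from equation systems into fixpoint formulas. We know of no published superexponential lower bound for uniform interpolants with fixpoints.

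The closest work in technique is the strictness of the variable hierarchy of the $\mu$-calculus [Berwanger et al., 2007]. From it we take the use of simulations of strongly connected graphs, and the idea of disarming universal restrictions by attaching counterexamples everywhere. That theorem counts the variables of formulas that define a simulation type exactly. Here we bound size, allow $\nabla$ and definers, use a graph exponentially larger than the ontology, and know only that the module lies between the ontology and its $\Sigma$-consequences. Deriving size bounds from the nesting of cycles goes back to work on regular expressions [Ehrenfeucht and Zeiger, 1976; Gruber and Holzer, 2008].

In summary, we prove: 1) a trade-off between clause width and the number of definers, 2) an exponential gap in length between widths one and two, 3) a doubly exponential lower bound for general modules with fixpoints and $\nabla$ that omit a foreign name, and 4) the worst-case length of uniform interpolants in that language. All proofs are in the appendix.

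## 2 Preliminaries

We use the syntax, semantics and length measure of Yang et al. for $\mathcal{ALC}$. Thus $\|\mathcal O\|$ counts the occurrences of names, $\top$ and $\bot$ in $\mathcal O$. A *$\Sigma$-axiom* is an $\mathcal{ALC}$ concept inclusion over $\Sigma$. We write $\forall r^j$ and $\exists r^j$ for $j$ nested restrictions.

The logic $\mu\mathcal{ALC}^\nabla$ adds the role $\nabla$, which relates all pairs of elements. It also adds variables and the least and greatest fixpoints $\mu X.C$ and $\nu X.C$, where $X$ is positive in $C$. Each occurrence of $\nabla$, of a variable or of a binder adds one to the length. Axioms have no free variables.

*Definers* are concept names that occur neither in the input ontology nor in $\Sigma$. We do not count them as foreign names.

**Definition 1 (Module with definers).** Let $\mathcal O$ be an $\mathcal{ALC}$ ontology. A $\mu\mathcal{ALC}^\nabla$ ontology $\mathcal M$ is a *module* for $\mathcal O$ and $\Sigma$ if

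1. $\mathcal M$ entails every $\Sigma$-axiom that $\mathcal O$ entails, and
2. every model of $\mathcal O$ becomes a model of $\mathcal M$ under some interpretation of the definers.

A module without definers is a *general module*. A general module without foreign names is a *uniform interpolant*.

Every module is *$\Sigma$-inseparable* from $\mathcal O$, meaning that the two entail the same $\Sigma$-axioms. For $\mathcal M$ in $\mathcal{ALC}$, the last two notions in the definition are those of Yang et al.

**Example 1.** Let $\Sigma_0=\{A,P,R,r\}$. For $n\ge2$, the ontology $\mathcal O_n$ has one foreign name $Z$ and four axioms:
$$
\begin{aligned}
A&\sqsubseteq\exists r.Z, & Z\sqcap P&\sqsubseteq\forall r^{n-1}.(\neg Z\sqcup R),\\
Z&\sqsubseteq\exists r.(Z\sqcap P)\sqcap\exists r.(Z\sqcap\neg P),\qquad & Z\sqcap\neg P&\sqsubseteq\forall r^{n-1}.(\neg Z\sqcup\neg R).
\end{aligned}
$$
Below each instance of $A$, the paths through $Z$ show every pattern of $P$, and $R$ repeats the pattern $n-1$ steps later.

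## 3 Clause Width

### 3.1 Definer Forms

The following definition captures the shape that the method of Yang et al. reaches after role and concept forgetting (their Corollary 1).

**Definition 2 (Definer form).** An ontology is in *definer form* for $\Sigma$ if its axioms are clauses $\top\sqsubseteq L_1\sqcup\dots\sqcup L_m$ whose literals have the forms
$$B,\quad\neg B,\quad\neg D,\quad\mathsf Qr.B,\quad\mathsf Qr.D,$$
where $B,r\in\Sigma$, $D$ is a definer and $\mathsf Q\in\{\exists,\forall\}$. Its *width* is the largest number of literals $\neg D$ in one clause.

We leave out the prefix "$\top\sqsubseteq$" of clauses.

**Example 2 (Example 1 cont'd).** Write $P_1=P$ and $P_0=\neg P$, and likewise for $R$. For $e,c\in\{0,1\}$ and $1\le i<n-1$, take the clauses
$$
\begin{gathered}
\neg A\sqcup\exists r.D_0\sqcup\exists r.D_1,\qquad \neg D_e\sqcup P_e,\qquad \neg D_e\sqcup\exists r.D_c,\\
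\neg D_e\sqcup\forall r.D_{e,1},\qquad \neg D_{e,i}\sqcup\forall r.D_{e,i+1},\qquad \neg D_{e,n-1}\sqcup\neg D_c\sqcup R_e .
\end{gathered}
$$
They form a module for $\mathcal O_n$ and $\Sigma_0$. For Condition 1, interpret $Z$ as $D_0\sqcup D_1$. For Condition 2, interpret $D_e$ as $Z\sqcap P_e$ and $D_{e,i}$ as $\forall r^{n-1-i}.(\neg Z\sqcup R_e)$. The module has linear length, and only four clauses contain two negative definers.

### 3.2 Trading Width for Definers

Width two suffices in general, if we may introduce more definers.

**Theorem 1.** *Let $w\ge2$. For every $\mathcal{ALC}$ ontology of length $n$ and every signature, there is a module in definer form with width at most $w$, length $2^{O(n)}$, and at most $n+(w-1)2^{\lceil n/(w-1)\rceil}$ definers.*

The exponential number of definers is unavoidable for each fixed width. At width one, no number of definers preserves the length bound.

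**Theorem 2.** *For $n\ge2$, there are an $\mathcal{ALC}$ ontology $\mathcal N_n$ of length $O(n)$ and a signature $\Sigma_n$ with the following property. Let $\mathcal M$ be in definer form for $\Sigma_n$ and $\Sigma_n$-inseparable from $\mathcal N_n$.*

1. *If $\mathcal M$ has width at most $w\ge1$, it has at least $2^{n/w}-1$ definers.*
2. *If $\mathcal M$ has width at most one, it has at least $2^{2^n}$ clauses.*

The relaxed normal form of Yang et al. therefore saves an exponential over every method that passes through definer forms of width one. Moreover, a method that uses only polynomially many definers must accept width $\Omega(n/\log n)$.

## 4 General Modules with Fixpoints

Theorem 2 concerns flat clauses. The purpose of width one is that each definer can be isolated on the left of an inclusion, and then be removed by substitution or by a fixpoint. We now keep only this requirement and allow arbitrary concepts otherwise.

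**Definition 3 (Simple definers).** A $\mu\mathcal{ALC}^\nabla$ ontology $\mathcal M$ *has $k$ simple definers* if its definers are $D_1,\dots,D_k$ and
$$\mathcal M=\{\top\sqsubseteq C_0,\ D_1\sqsubseteq C_1,\ \dots,\ D_k\sqsubseteq C_k\},$$
where definers occur only positively in $C_0,\dots,C_k$.

Ontologies without definers, and definer forms of width one, take this shape after regrouping their axioms.

We always assume that the $C_i$ are in negation normal form, with negated names treated as atomic. We also assume that each variable is bound by just one subconcept, which may itself occur many times. The *size* $\mathrm{sz}(\mathcal M)$ is then the number of distinct subconcepts of the $C_i$. Both assumptions can be met without changing the length, and $\mathrm{sz}(\mathcal M)\le2\|\mathcal M\|$.

The standard construction with types gives the following upper bounds.

**Proposition 1.** *For every $\mathcal{ALC}$ ontology of length $n$ and every signature, there are*

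1. *a module without foreign names that has at most $2^n$ simple definers and length $2^{O(n)}$, and*
2. *a uniform interpolant with greatest fixpoints of length $2^{2^{O(n)}}$.*

For the lower bound, let $\Gamma$ be a nonempty finite set of concept and role names outside $\Sigma_0$. Obtain $\mathcal O_{n,\Gamma}$ from $\mathcal O_n$ by replacing $Z$ with
$$Z_\Gamma=\bigsqcup_{B\in\Gamma\cap\mathsf{N_C}}B\ \sqcup\bigsqcup_{s\in\Gamma\cap\mathsf{N_R}}\exists s.\top .$$
This ontology has length $O(n+|\Gamma|)$, and $\Gamma$ is its set of foreign names.

**Theorem 3.** *Let $n\ge2$, and let $\mathcal M$ be a $\mu\mathcal{ALC}^\nabla$ module for $\mathcal O_{n,\Gamma}$ and $\Sigma_0$ with $k\ge0$ simple definers. If some name of $\Gamma$ does not occur in $\mathcal M$, then*
$$k+\log_2\mathrm{sz}(\mathcal M)\ \ge\ \frac{2^n}{16n}-1 .$$

Intuitively, each instance of $A$ must reach an element that simulates a shift register with $2^n$ states. The cycles of a module can be broken in about $k+\log_2\mathrm{sz}(\mathcal M)$ rounds, each removing one subconcept from every strongly connected component. We show that one subconcept can keep watch over only four register states, while the register stays well connected after many states are deleted. A small module therefore has a model in which the simulation fails.

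**Example 3 (Example 2 cont'd).** Theorem 3 applies to $\mathcal O_n$ with $\Gamma=\{Z\}$. The module of Example 2 has $2n$ definers and linear length. If its four clauses of width two are to give way to simple definers, without bringing back $Z$, then either the number of definers becomes exponential or the length becomes doubly exponential.

## 5 Foreign Names and Uniform Interpolants

**Foreign names.** Taking $k=0$ and $|\Gamma|=n$ in Theorem 3 gives the following.

**Corollary 1.** *There are $\mathcal{ALC}$ ontologies of length $O(n)$, with $n$ names outside $\Sigma_0$, such that every general module for $\Sigma_0$ in $\mu\mathcal{ALC}^\nabla$ either contains all $n$ names or has length $2^{\Omega(2^n/n)}$.*

On these inputs, a method that guarantees single exponential general modules must keep every foreign name once $n$ is large. No refinement of the optimization step of Yang et al. can change this, even one that introduces fixpoints and $\nabla$.

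**Uniform interpolants.** Taking $k=0$ and $|\Gamma|=1$, we match Proposition 1.

**Corollary 2.** *For $\mathcal{ALC}$ ontologies of length at most $n$, shortest uniform interpolants in $\mu\mathcal{ALC}^\nabla$ have worst-case length $2^{2^{\Theta(n)}}$. The upper bound needs only greatest fixpoints. The lower bound holds for forgetting one concept name, or one role name, from four axioms.*

In particular, the single exponential role forgetting that Yang et al. obtain for role isolated ontologies does not extend to arbitrary $\mathcal{ALC}$ ontologies, even with $\mu\mathcal{ALC}^\nabla$ as the target language.

## 6 Conclusion

The single exponential bound for general modules survives a restriction to two negative definers per clause. It does not survive a restriction to one, nor the demand that a foreign name be dropped, even when fixpoints and the universal role are available.

Two cases remain open. Our proof does not cover inverse roles, which some forgetting tools introduce. We also do not know whether Corollary 2 holds for inputs that have a uniform interpolant in plain $\mathcal{ALC}$.

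## A Proofs

We start with Proposition 1, because the proof of Theorem 1 uses its construction.

### A.1 Proof of Proposition 1

Write every $\forall r.C$ in $\mathcal O$ as $\neg\exists r.\neg C$. A *type* is the set of subconcepts of $\mathcal O$ satisfied by some element of some model of $\mathcal O$. There are at most $2^n$ types. Write $t\to_r t'$ if, for every subconcept $\exists r.F$ of $\mathcal O$, $F\in t'$ implies $\exists r.F\in t$.

The ontology $\mathcal M_{\rm tp}$ consists of $\top\sqsubseteq\bigsqcup_tD_t$ and an axiom $D_t\sqsubseteq C_t$ for each type $t$. Here $C_t$ is the conjunction of

- the literals over the concept names in $\Sigma\cap\mathit{sig}(\mathcal O)$ that are true in $t$,
- $\forall r.\bigsqcup\{D_{t'}\mid t\to_rt'\}$ for each role name $r\in\Sigma\cap\mathit{sig}(\mathcal O)$, and
- $\exists r.\bigsqcup\{D_{t'}\mid t\to_rt',\,F\in t'\}$ for each $\exists r.F\in t$ with $r\in\Sigma$.

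Interpreting $D_t$ as the set of elements of type $t$ gives Condition 2 of Definition 1.

For Condition 1, let $\mathcal I\models\mathcal M_{\rm tp}$. Then types exist, and a disjoint union gives a model of $\mathcal O$ with an element $e_t$ of each type $t$. Add to it all pairs $(d,t)$ with $d\in D_t^{\mathcal I}$, interpreted as follows.

- Concept names of $\mathcal O$ hold at $(d,t)$ as in $t$. Other concept names of $\Sigma$ hold as at $d$.
- For $r\in\Sigma$, the $r$-successors of $(d,t)$ are the pairs $(d',t')$ with $(d,d')\in r^{\mathcal I}$ and $t\to_rt'$.
- For $r\notin\Sigma$, the $r$-successors of $(d,t)$ are those of $e_t$.

By induction on concepts, $(d,t)$ has type $t$, so we again have a model of $\mathcal O$. Relating $(d,t)$ to $d$ is a $\Sigma$-bisimulation. Hence a $\Sigma$-axiom that fails in $\mathcal I$ is not entailed by $\mathcal O$. This proves Part 1.

For Part 2, let $L$ be a set of types. Put $U(t,L)=X_t$ if $t\in L$, and otherwise
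$$U(t,L)=\nu X_t.\,C_t\big[D_{t'}:=U(t',L\cup\{t\})\text{ for all }t'\big].$$
By the principle that simultaneous fixpoints can be computed by nested single ones [Bekić, 1984], the concepts $U(t,\emptyset)$ denote the greatest solution of the inclusions $D_t\sqsubseteq C_t$. So $\top\sqsubseteq\bigsqcup_tU(t,\emptyset)$ is a uniform interpolant. The recursion has depth at most $2^n+1$ and branching $2^{O(n)}$, which gives the bound. ∎

### A.2 Proof of Theorem 1

With the conventions of A.1, let $\exists r_1.F_1,\dots,\exists r_m.F_m$ be the restrictions in $\mathcal O$ whose role is in $\Sigma$. Split $\{1,\dots,m\}$ into at most $w-1$ blocks of size at most $\lceil n/(w-1)\rceil$. Introduce a definer $E_i$ standing for $F_i$. For each nonempty subset $U$ of a block, introduce a definer $D_U$ standing for the conjunction of all $\neg F_i$ with $i\in U$.

A *profile* $p$ assigns truth values to the concept names in $\Sigma\cap\mathit{sig}(\mathcal O)$ and to the $m$ restrictions. Its clause $\beta_p$ contains, for each such name, the literal that $p$ makes false. For each $i$, it also contains $\exists r_i.E_i$ if $p$ makes the $i$th restriction false, and $\forall r_i.D_{\{i\}}$ otherwise. Let $\mathcal M$ consist of the following clauses.

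- (a) $\neg E_i\sqcup\neg D_{\{i\}}$ for each $i$.
- (b) $\forall r.D_U\sqcup\bigsqcup_{i\in U}\exists r.E_i$ for each $D_U$ with $r_i=r$ for all $i\in U$.
- (c) $\beta_p\sqcup\bigsqcup_{D\in\mathcal D}\neg D$, where $\mathcal D$ contains at most one $E_i$ and at most one $D_U$ per block. This clause is included if no element of a model of $\mathcal O$ has profile $p$ and satisfies all concepts for which the members of $\mathcal D$ stand.

The width is at most $w$. There are at most $(m+1)2^m2^n$ clauses of kind (c), each of length $O(n)$. Every model of $\mathcal O$ satisfies $\mathcal M$ when each definer is interpreted as the concept it stands for.

Conversely, let $\mathcal I\models\mathcal M$. Let $p(d)$ be the profile that agrees with $d$ on names and makes the $i$th restriction true iff $d$ satisfies $\exists r_i.E_i$. By (a), $\beta_{p(d)}$ is false at $d$. By (c), we obtain:

($*$) If $d$ satisfies all definers of a set $\mathcal D$ as in (c), then some type with profile $p(d)$ satisfies the concepts for which they stand.

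Interpret $D_t$ as the set of $d$ such that $t$ has profile $p(d)$. We check that this gives a model of $\mathcal M_{\rm tp}$, which implies Condition 1.

By ($*$) with $\mathcal D=\emptyset$, each element is in some $D_t$. Let $d\in D_t$. The literals of $C_t$ hold at $d$. Let $d'$ be an $r$-successor of $d$, and let $U=\{i\mid r_i=r,\ \exists r.F_i\notin t\}$. By (b), $d'$ satisfies $D_{U\cap K}$ for each block $K$ that meets $U$. By ($*$), $d'\in D_{t'}$ for some $t'$ with $t\to_rt'$. If $\exists r.F_i\in t$ with $r_i=r$, we can choose $d'$ in $E_i$. Adding $E_i$ to $\mathcal D$ then also gives $F_i\in t'$. ∎

### A.3 Proof of Theorem 2

Let $\Sigma_n=\{A,B_1,\dots,B_n,r,s\}$ and write $\Box C$ for $\forall r.C\sqcap\forall s.C$. The axioms of $\mathcal N_n$ are
$$A\sqsubseteq\Box(Y_1\sqcup\dots\sqcup Y_n),\qquad \top\sqsubseteq\Box(\neg Y_i\sqcup B_i)\sqcup\Box(\neg Y_i\sqcup\neg B_i)\quad(1\le i\le n).$$
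Let $W=\{0,1\}^n$. For $x\in W$, an *$x$-leaf* is an element outside $A$ that has no $r$- or $s$-successors and whose values of $B_1,\dots,B_n$ spell $x$. For $S,T\subseteq W$, an *$(S,T)$-root* is an element in $A$ and in no $B_i$ whose successors are all leaves, with $S$ as the set of words of its $r$-successors and $T$ as that of its $s$-successors. Both notions are expressed by $\mathcal{ALC}$ concepts over $\Sigma_n$.

Every $x$-leaf occurs in a model of $\mathcal N_n$. An $(S,T)$-root occurs in one iff $S\cup T\ne W$. Indeed, if $x\notin S\cup T$, put each $y$-leaf into some $Y_i$ with $y_i\ne x_i$. Conversely, given a root, let $x_i=0$ if it satisfies $\Box(\neg Y_i\sqcup B_i)$ and $x_i=1$ otherwise. Then no successor spells $x$. By inseparability, the same leaves and roots occur in models of $\mathcal M$.

*Part 1.* For $x\in W$, take a model of $\mathcal M$ with a $(W\setminus\{x\},\emptyset)$-root $d_x$. Let $U_x$ be the set of definers $D$ such that $d_x$ satisfies $\forall r.D$. Give $d_x$ a new $r$-successor, an $x$-leaf whose definers are exactly $U_x$.

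No literal at an old element becomes false, since $\forall r.A$ and all $\forall r.B_i$ were already false at $d_x$. But $d_x$ is now a $(W,\emptyset)$-root, so some clause fails at the new leaf. Let $U'_x\subseteq U_x$ be the set of negative definers of that clause. The clause fails at every $x$-leaf that satisfies all of $U'_x$.

For $y\neq x$, the root $d_y$ has an $x$-leaf as successor, and this leaf satisfies all of $U'_y$. Hence $U'_x\ne U'_y$. With $k$ definers, there are at most $(k+1)^w$ sets of at most $w$ of them, so $(k+1)^w\ge2^n$.

*Part 2.* At a leaf, all existential literals are false and all universal ones are true. Let $\Delta_x$ be the set of definers $D$ such that an $x$-leaf satisfies $C$ for every clause $\neg D\sqcup C$ of $\mathcal M$. As the width is at most one, $\Delta_x$ depends only on $x$. In a model of $\mathcal M$, the definers of an $x$-leaf lie in $\Delta_x$.

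Let $\mathcal I_{S,T}$ consist of an $(S,T)$-root without definers and its successors, where each $x$-leaf has the definers $\Delta_x$. The leaves satisfy all clauses: those with a negative definer by the choice of $\Delta_x$, and the others because every leaf occurs in a model of $\mathcal M$. Every literal true at an $(S,T)$-root in a model of $\mathcal M$ is true at the root of $\mathcal I_{S,T}$. Hence $\mathcal I_{S,T}\models\mathcal M$ iff $S\cup T\neq W$.

We finish with the fooling set argument for set disjointness [Kushilevitz and Nisan, 1997]. For each $S\subseteq W$, choose a clause $\alpha_S$ that fails at the root of $\mathcal I_{S,W\setminus S}$. Suppose $\alpha_S=\alpha_{S'}$ with $S'\not\subseteq S$. Each literal involves at most one role, so this clause also fails at the root of $\mathcal I_{S,W\setminus S'}$. But that interpretation is a model of $\mathcal M$. So the $2^{2^n}$ clauses $\alpha_S$ are distinct. ∎

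### A.4 Proof of Theorem 3

Let $V$ be the set of subconcepts of $C_0,\dots,C_k$, and put $h=k+\lfloor\log_2|V|\rfloor+1$. We assume
$$16nh<2^n\tag{1}$$
and derive a contradiction.

#### Levels

Make $V$ a directed graph. There is an edge from each concept to its immediate subconcepts, from each variable to the subconcept binding it, and from $D_i$ to $C_i$. A nonempty set is *strongly connected* if each member reaches every other by a path inside the set. The next lemma uses standard facts on reducible flow graphs [Hecht and Ullman, 1974; see also Carter et al., 2003], which we prove as needed.

**Lemma 1.** *There is a map $\mathrm{lev}:V\to\{1,\dots,h\}$ such that every strongly connected set has exactly one member of least level.*

*Proof.* Give the definers distinct levels in $\{1,\dots,k\}$ and delete them. Add a source with edges to the remaining $C_i$. Say that $c$ *dominates* $x$ if every path from the source to $x$ contains $c$. This is a partial order.

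A simple path from the source uses no edge from a variable to its binder. Before the first such edge, it would have descended from a concept without free variables to that variable, and so would have visited the binder already.

Let $S$ be strongly connected, and let $t$ be the first member of $S$ on some path from the source. That path can be made simple and extended inside $S$ to any member of $S$. So all members of $S$ are subconcepts of $t$. Thus $t$ does not depend on the path, and $t$ dominates all of $S$.

Now let $K$ be strongly connected. Among its members that dominate more than half of $K$, choose one, $c$, that dominates no other such member. Let $S\subseteq K\setminus\{c\}$ be strongly connected, with dominating member $t$. If $c$ dominates $t$, then $|S|\le|K|/2$ by the choice of $c$. Otherwise $c$ dominates no member of $S$, and again $|S|\le|K|/2$.

In round $j=1,2,\dots$, choose such a $c$ in each strongly connected component of the concepts that have no level yet, and give it level $k+j$. Components halve in each round, so $\lfloor\log_2|V|\rfloor+1$ rounds suffice. A strongly connected set without definers stays inside one component until the first round that assigns a level to one of its members. That round assigns a level to exactly one of them. For a set containing definers, the claim follows from their distinct low levels. ∎

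#### The evaluation game

The positions of the game on an interpretation are pairs $(C,d)$ with $C\in V$. Verifier moves at disjunctions and existential restrictions, and Refuter at conjunctions and universal restrictions. At binders, variables and definers, the play follows the unique edge of $V$ and keeps $d$. A player who must move but cannot loses. At a literal, $\top$ or $\bot$, the play ends, and Verifier wins iff that concept is true at $d$.

Definers have priority $0$. Binders have positive priorities, odd for $\mu$ and even for $\nu$, each smaller than the priorities of the binders inside it. All other concepts have a still larger even priority. Verifier wins an infinite play if the least priority seen infinitely often is even. *Winning* always means winning for her.

We use two standard facts [Emerson and Jutla, 1991; Grädel et al., 2002]. First, if definers are treated as ordinary names, a concept without free variables holds at $d$ iff its position at $d$ is winning. Second, in a parity game with finitely many priorities, one positional strategy wins from all winning positions.

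**Lemma 2.** *An interpretation becomes a model of $\mathcal M$ under some interpretation of the definers iff all positions $(C_0,d)$ are winning.*

*Proof.* Given a model, Verifier follows a winning strategy of the ordinary game until the play reaches some $(D_i,e)$. Then $e$ satisfies $C_i$, and she starts afresh. If this happens infinitely often, she wins by priority $0$. Otherwise she wins by her last strategy.

Conversely, interpret $D_i$ as the set of $d$ for which $(C_i,d)$ is winning. A winning strategy, stopped at the first definer, then wins the ordinary game. ∎

#### The first model

Let $G$ be the graph whose *states* are the words in $\{0,1\}^n$, with edges $u_1\cdots u_n\to u_2\cdots u_nc$ for $c\in\{0,1\}$. A state $u$ satisfies $P$ iff $u_n=1$, and $R$ iff $u_1=1$. The *label* of a state or element is its pair of values of $P$ and $R$. The values of $R$ along a path of $n$ states spell the first state.

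A *simulation* in an interpretation is a nonempty set of pairs $(u,d)$, consisting of a state and an element with equal labels, that has the following property. For each of its pairs $(u,d)$ and each edge $u\to u'$, it contains some $(u',d')$ where $d'$ is an $r$-successor of $d$. An interpretation is *free* if it has no simulation.

**Lemma 3.** *Suppose an interpretation satisfies all $\Sigma_0$-axioms entailed by $\mathcal O_{n,\Gamma}$. Let $a$ be an instance of $A$ from which only finitely many elements are reachable by nonempty $r$-paths. Then there is a simulation among those elements.*

*Proof.* Let $E_{u,0}$ express the label of $u$. Let $E_{u,j+1}$ be the conjunction of $E_{u,0}$ and the two concepts $\exists r.E_{u',j}$ with $u\to u'$. Then $E_{u,j+1}$ implies $E_{u,j}$.

In a model of $\mathcal O_{n,\Gamma}$, say that $d$ *ends in* $u$ if it is last on a path of $n$ elements of $Z_\Gamma$ whose values of $P$ spell $u$. Such a $d$ has the label of $u$, and for each $u\to u'$ it has a successor that ends in $u'$. So it satisfies every $E_{u,j}$. Hence $\mathcal O_{n,\Gamma}\models A\sqsubseteq\exists r^{n+1}.E_{0^n,j}$ for all $j$.

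In the given interpretation, take the pairs $(u,d)$ such that $d$ is reachable from $a$ and satisfies all $E_{u,j}$. By finiteness, this set is nonempty and is a simulation. ∎

Let $\mathcal B$ be the disjoint union of all finite free interpretations of $\{P,R,r\}$, one of each isomorphism type. It is free, since a simulation would restrict to a simulation in one summand.

The interpretation $\mathcal I$ consists of $G$, $\mathcal B$ and one more element $a$, which is the only instance of $A$ and satisfies neither $P$ nor $R$. Its $r$-edges are

- the edges of $G$ and of $\mathcal B$,
- an edge from $a$ to $0^n$, and
- edges from every element of $G\cup\{a\}$ to every element of $\mathcal B$.

All other names are empty.

Take a name of $\Gamma$ that does not occur in $\mathcal M$. Interpret it as $G$ if it is a concept name, and as the identity on $G$ if it is a role name. Then $Z_\Gamma$ denotes $G$. No path returns from $\mathcal B$ to $G$, so we have a model of $\mathcal O_{n,\Gamma}$. By Condition 2 and Lemma 2, all positions $(C_0,d)$ are winning. Since $\mathcal M$ omits the chosen name, they are also winning in $\mathcal I$.

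Fix a positional strategy $\sigma$ that wins from all winning positions of $\mathcal I$. A *$\sigma$-move* is a move from a winning position that is consistent with $\sigma$.

#### Jumps

We use ordinal measures in the manner of Streett and Emerson [1989]. For an odd priority $p$, write $x\succ_py$ if there is a sequence of $\sigma$-moves $x=x_0,\dots,x_m,y$ in which all $x_i$ have priority at least $p$ and $x_m$ has priority $p$. This relation is well-founded because $\sigma$ wins. Let $\mathrm{rk}_p$ be its ordinal rank function.

A $\sigma$-move from priority at least $p$ does not increase $\mathrm{rk}_p$, and one from priority $p$ decreases it. The *measure* of a winning position is its tuple of ranks, listed by increasing $p$ and compared lexicographically. A *jump* replaces a winning position $(C,d)$ by a winning position $(C,d')$ of no greater measure.

**Lemma 4.** *A sequence of $\sigma$-moves and jumps that contains infinitely many moves satisfies Verifier's parity condition.*

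*Proof.* Suppose the least recurring priority $p$ is odd. From some point on, neither moves nor jumps increase the part of the measure up to $\mathrm{rk}_p$, and each move from priority $p$ decreases it. This contradicts well-foundedness. ∎

For $C\in V$ and a label $\lambda$, consider the states $v$ with label $\lambda$ for which $(C,v)$ is winning. If there are any, let $\mathrm{home}(C,\lambda)$ be one that minimizes the measure. Each concept has at most four *homes*.

#### The second model

A *configuration* is a tuple $(C,v,\ell,t)$ such that $(C,v)$ is winning, $v\in G\cup\{a\}$, $1\le\ell\le h$ and $0\le t\le n$. Here $\ell$ records the level at the last reset, and $t$ is a timer. A configuration is processed in two stages.

1. If $v\in G$, and $t=0$ or $\mathrm{lev}(C)<\ell$, it is *reset* to $(C,\mathrm{home}(C,\lambda),\mathrm{lev}(C),n)$, where $\lambda$ is the label of $v$. Otherwise it is unchanged. Call the result $(C,v,\ell,t)$ again.
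2. If $C$ is not a role restriction, there is a *local step* to $(C',v,\ell,t)$ for each $\sigma$-move from $(C,v)$ to $(C',v)$. If $C=\exists r.C'$ and $\sigma$ chooses $v'\in G$, there is a *forward step* to $(C',v',\ell,\max(t-1,0))$. If $C=\exists r.C'$ and $\sigma$ chooses $b\in\mathcal B$, then $b$ is an *exit*.

Steps and exits are attributed to the configuration as it was before Stage 1. A reset is a jump, and it preserves the label.

Extend $\mathcal I$ to $\mathcal I'$ with the following new elements $x$, each equipped with a set $\mathrm{Conf}(x)$.

- Every configuration $\gamma$ with $v\in G$ is a new element with the label of $v$. The set $\mathrm{Conf}(\gamma)$ consists of the configurations reachable from $\gamma$ by zero or more local steps.
- There is a new element $a'$ that satisfies only $A$. The set $\mathrm{Conf}(a')$ consists of all configurations $(C,a,1,0)$.

The $r$-successors of a new element $x$ are the targets of forward steps from members of $\mathrm{Conf}(x)$, together with the exits of those members. No other edges are added.

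Let $\mathcal J$ be the part of $\mathcal I'$ formed by the new elements other than $a'$ and the summands of $\mathcal B$ that contain an exit. It is finite and closed under successors, and it contains all successors of $a'$.

The next lemma provides a haven in the sense of Johnson et al. [2001].

**Lemma 5.** *If $F\subseteq G$ and $|F|\le4h$, then $G-F$ has a strongly connected component $\beta(F)$ with more than $2^{n-1}$ states. For two such sets $F\subseteq F'$, we have $\beta(F')\subseteq\beta(F)$.*

*Proof.* Choose states $u,v$ independently and uniformly. The $2n$ factors of length $n$ of the cyclic word $uv$ form a closed walk through $u$ and $v$, and each factor is uniformly distributed. By (1), the walk meets $F$ with probability at most $8nh/2^n<1/2$. So some $u$ shares a component of $G-F$ with more than half of all states. For the last claim, $\beta(F')$ is strongly connected in $G-F$ and must meet $\beta(F)$. ∎

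**Lemma 6.** *$\mathcal J$ is free.*

*Proof.* Suppose $S$ is a simulation in $\mathcal J$. Since $\mathcal B$ is free and closed under successors, the second components of $S$ are configurations.

For each $(u,\gamma)\in S$ and each edge $u\to u'$, fix a pair $(u',\gamma')\in S$ with $\gamma'$ a successor of $\gamma$. Call this an *arc* from $(u,\gamma)$ to $(u',\gamma')$. Also fix a sequence of local steps, followed by one forward step, that leads from $\gamma$ to $\gamma'$. The arc *carries* the concepts in this sequence.

The concepts carried by a nonempty closed walk of arcs form a strongly connected subset of $V$. Call its unique member of least level the *top* of the walk.

*Claim. Every such walk contains a pair whose state is a home of its top.*

Let $C$ be the top. Repeat the walk forever and concatenate its step sequences. Forward steps run down the timer, so resets occur. Consider an occurrence of $C$ after the first reset. If it causes no reset, then $\ell\le\mathrm{lev}(C)$, where $\ell$ is the level of the concept at the most recent reset. That concept is carried by the walk, so it is $C$. In either case, some reset happens at $C$.

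Suppose this reset happens on the arc leaving $(u,\gamma)$, and that it selects the home $w$. It sets $\ell=\mathrm{lev}(C)$ and $t=n$. No concept on the walk has a smaller level, so there is no further reset until $n$ forward steps have been made. On this arc and the next $n-1$ arcs, the configurations therefore trace a path of $n$ states starting at $w$. The first components of the walk trace a path starting at $u$ with the same labels. The values of $R$ spell both $w$ and $u$, so $u=w$. This proves the claim.

For $|F|\le4h$, a *cover of $F$* is a nonempty set $Y\subseteq S$ with states in $\beta(F)$ that is closed under those arcs whose target state lies in $\beta(F)$. These arcs are the *arcs of $Y$*. As $\beta(F)$ is strongly connected, each of its states occurs in $Y$. The pairs reachable from any one pair along arcs of $Y$ again form a cover. So a minimal cover has a nonempty closed walk through all its arcs.

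We show by induction, for $i=0,\dots,h$, that some $F$ with $|F|\le4i$ has a minimal cover whose arcs carry only concepts of level greater than $i$. For $i=0$, take $F=\emptyset$ and a minimal cover inside $S$.

Given $F$ and $Y$ for $i<h$, let $C$ be the top of a closed walk through all arcs of $Y$. Obtain $F'$ by adding the homes of $C$ to $F$. By Lemma 5, the pairs of $Y$ with state in $\beta(F')$ form a cover of $F'$. Choose a minimal cover $Y'$ inside it. The arcs of $Y'$ are arcs of $Y$. If one of them carried $C$, then $C$ would be the top of a closed walk avoiding all its homes, contrary to the claim. So they carry only levels greater than $\mathrm{lev}(C)\ge i+1$.

For $i=h$, this contradicts Lemma 1. ∎

**Lemma 7.** *All positions $(C_0,x)$ are winning in $\mathcal I'$.*

*Proof.* Bisimilarity below refers to all names other than definers, and ignores $\nabla$. Each old element of $\mathcal I'$ is bisimilar to itself in $\mathcal I$. By Lemma 6 and the definition of $\mathcal B$, each element of $\mathcal J$ is bisimilar to an element of $\mathcal B$.

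During a play at $(C,x)$ in $\mathcal I'$, Verifier maintains a winning *shadow* position $(C,y)$ in $\mathcal I$, in one of two modes:

- *copying*, where $x$ and $y$ are bisimilar;
- *tracking*, where $x$ is new and she holds a configuration $(C,y,\ell,t)\in\mathrm{Conf}(x)$.

At the start, she tracks with $(C_0,a,1,0)$ if $x=a'$. Otherwise she copies with any $y$ bisimilar to $x$. While tracking, she applies Stage 1 before each move, which may make the shadow jump. In both modes, $x$ and $y$ satisfy the same concept names. She then plays as follows.

- At a connective, binder, variable or definer, both plays make the same move, with her choices taken from $\sigma$. When tracking, this is a local step.
- At $\exists\nabla.C'$, both plays move to the element chosen by $\sigma$, and she copies.
- At $\forall\nabla.C'$, the shadow can move to every element of $\mathcal I$. She answers Refuter's choice as at the start, with $C'$ in place of $C_0$.
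- When copying, she matches moves along role names through the bisimulation, with her choices taken from $\sigma$.
- When tracking at $\exists r.C'$, the choice of $\sigma$ gives a forward step or an exit. In the first case, she moves to the target $\gamma'$ and tracks with $\gamma'$. In the second, both plays move to the exit and she copies.
- When tracking at $\forall r.C'$, Refuter chooses an element of $\mathcal J$. It is bisimilar to some $b\in\mathcal B$, and $b$ is a successor of $y\in G\cup\{a\}$. The shadow moves to $b$ and she copies.

All other role names are empty in both interpretations.

The shadow makes only $\sigma$-moves and jumps, and both plays pass through the same concepts. So Verifier wins every finite play, and she wins every infinite play by Lemma 4. ∎

By Lemmas 7 and 2, $\mathcal I'$ becomes a model of $\mathcal M$ under some interpretation of the definers. By Condition 1, it satisfies all $\Sigma_0$-axioms entailed by $\mathcal O_{n,\Gamma}$. Lemma 3, applied to $a'$, gives a simulation in $\mathcal J$, contradicting Lemma 6.

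So (1) is false, and $k+\log_2\mathrm{sz}(\mathcal M)+1\ge h\ge2^n/(16n)$. ∎
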